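# The Price of Splitting on Terms in MDL Clustering of Websites

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Blanco, Dalvi and Machanavajjhala cluster a website by minimizing a description length in which a script costs $c$ bits and a data term costs $\alpha$ bits. Their algorithm splits the pages recursively according to the presence of single terms. We ask how much description length is lost by building clusters in this way. For fixed $c$ and large sites, we show that the worst-case loss is a factor of exactly $e/(e-1)\approx1.58$ whenever $\alpha\ge\log_2e$. As $\alpha\to0$, the factor is $(1+o(1))\log(1/\alpha)/\log\log(1/\alpha)$. One randomized algorithm attains both bounds in expectation. It splits on a term drawn with probability inversely proportional to its inverse document frequency, recurses to the bottom, and prunes. Its expected running time is $O(L\log N)$ on $N$ pages of total size $L$.

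**Keywords:** structural clustering, minimum description length, approximation algorithms, decision trees

## 1. INTRODUCTION

To extract data from a large website, one first groups its pages by the script that produced them. Blanco, Dalvi and Machanavajjhala [2] turned this task into an optimization problem, MDL-CLUSTERING. A page is a set of terms taken from its url and content. The terms shared by a whole cluster form its script. Each page pays to name its cluster and to list its remaining terms. They prove an NP-hardness result and give a fast greedy heuristic, with a guarantee for pages that consist of one term.

The heuristic only ever asks whether a page contains a given term, so its output is the set of leaves of a decision tree. This form is useful, because an editor can read the tree and a crawler can use it to route new pages. The objective, however, ranges over all partitions of the site. *How much longer can the best description by a tree be than the best description overall?*

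There is reason to expect a large gap. For $k$-medians, insisting on a decision tree costs a factor of $(1+o(1))\ln k$ in the worst case [9], and the algorithm attaining that bound must be handed a good clustering to imitate. To our knowledge the question has not been asked for MDL-CLUSTERING, and no approximation guarantee for the general problem has been published.

**Our Contributions** We show that the gap is bounded independently of the number of pages, scripts and terms, and that a good tree can be grown directly from term counts. In the following summary, $c$ and $\alpha$ are constants and $N$ is the number of pages.

1. We give a randomized algorithm that outputs a tree in near-linear expected time. For $\alpha\ge\log_2e\approx1.44$, its expected description length is at most $\frac e{e-1}(1+c/\log_2N)$ times the optimum over all partitions. The ratio of the greedy heuristic can be $\Omega(N/\log N)$.

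2. We prove that no choice of tree improves on $e/(e-1)$ in the worst case, even when the pages are urls of equal length.

3. We show that some condition on $\alpha$ is necessary. As $\alpha\to0$, the worst-case gap on large sites is $(1+o(1))\log(1/\alpha)/\log\log(1/\alpha)$, and the same algorithm attains it.

## 2. OVERVIEW

This section describes the ideas informally. The proofs do not depend on it.

### 2.1 Splits That Pay Off Late

Suppose a site has a moderate number of scripts, each with a long list of terms, and each term is used by several scripts. One split then makes only one term constant, and it may cost more than it saves. Several splits together identify a script, at which point all of its other terms become constant for free. A rule that demands an immediate saving never reaches this point.

Splitting indefinitely is no better. If the terms are unrelated data values, nothing becomes constant for free, and the bits spent on naming small clusters are wasted.

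### 2.2 Renting and Buying

Splitting on a rare term of frequency $p$ adds about $p\log(1/p)$ bits per page to the cost of naming clusters. Suppose every term triggers a split at rate $1/\log(1/p)$. The naming cost then grows at a rate of about $\sum p$, which is the average number of data terms per page.

Thus, continuing to split costs about one bit per data term per unit of time, while stopping costs $\alpha$ bits per data term, once. The term may also disappear into a script at some unknown moment. This is the ski rental problem, whose optimal randomized competitive ratio is $e/(e-1)$ [12].

To turn the analogy into an upper bound, we need an inequality for a single split that holds at every frequency and has no error term (Lemma 4.4). For the lower bound, we need sites on which no tree can anticipate when the terms will disappear (Appendix B).

## 3. PROBLEM DEFINITION

We use the model of [2]. Logarithms are to base 2, and $h$ is the binary entropy function. A *site* is a set $W$ of $N\ge2$ pages. Each page $w$ has a finite set of terms $T(w)$, and different pages may have the same set. The input size is $L=N+\sum_w|T(w)|$.

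For nonempty $V\subseteq W$, let $script(V)=\bigcap_{w\in V}T(w)$, and let $V(t)$ be the set of pages of $V$ that contain $t$. A *clustering* $C$ is a partition of $W$. If $w$ lies in the cluster $V$, its *data terms* are those in $T(w)\setminus script(V)$, and its *arity* is their number. Put

$$ent(C)=\sum_{V\in C}\frac{|V|}N\log\frac N{|V|},\qquad ar(C)=\frac1N\sum_{w\in W}arity(w).$$

Given $\alpha>0$ and $c\ge0$, the description length is

$$mdl(C)=c\,|C|+N\cdot cost(C),\qquad\text{where}\quad cost(C)=ent(C)+\alpha\cdot ar(C).\tag{1}$$

A term $t$ is *live* in $V$ if $0<|V(t)|<|V|$. Its *inverse document frequency* is $idf_V(t)=\log(|V|/|V(t)|)$.

DEFINITION 1 (TERM TREE). *A term tree is a binary tree with root $W$ in which each internal node $V$ has children $V(t)$ and $V\setminus V(t)$, for some term $t$ live in $V$. Its leaves form a tree clustering.*

The multiway refinements of [2] are chains of such splits, so the heuristic of [2] always outputs a tree clustering.

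PROBLEM 1 (PRICE OF SPLITTING). *Determine*

$$price(\alpha,c)=\limsup_{N\to\infty}\ \sup_{|W|=N}\ \frac{\min\{mdl(P):P\text{ a tree clustering of }W\}}{\min\{mdl(C):C\text{ a clustering of }W\}},$$

*where $0/0$ is read as 1.*

THEOREM 1. *Fix $c\ge0$.*

*(a) If $\alpha\ge\log e$, then $price(\alpha,c)=e/(e-1)$.*

*(b) If $\alpha<\log e$, then $e/(e-1)\le price(\alpha,c)\le1/(1-2^{-\alpha})$.*

*(c) As $\alpha\to0$, $price(\alpha,c)=(1+o(1))\log(1/\alpha)/\log\log(1/\alpha)$.*

Section 5 gives the upper bounds and Section 6 the lower bounds.

## 4. PROPERTIES OF TERM SPLITS

The lemmas of this section are proved in Appendix A.

**Script Cost**

On large sites, the term $c|C|$ has little effect, and we can work with $cost$.

LEMMA 4.1. *(a) Every clustering $P$ satisfies $mdl(P)\le c+(1+c/\log N)\,N\,cost(P)$.*

*(b) Suppose some site has a clustering $C$ such that $cost(P)\ge r\cdot cost(C)>0$ for every tree clustering $P$. Then $price(\alpha,c)\ge r$ for every $c\ge0$.*

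**Greedy Stopping**

The difficulty described in Section 2.1 does arise.

LEMMA 4.2. *For every even $N>\max(2,2^{\alpha+1})$, there is a site of $N$ pages on which the algorithm of [2, Section 5.3] returns a description at least $\alpha(N-1)/(c+\log N)$ times as long as the optimum.*

**The Value of One Split**

We handle all values of $\alpha$ together through one parameter. The main case is $K=1$.

DEFINITION 2. *A number $K\ge1$ is admissible for $\alpha$ if*

$$(2^{-\alpha y}p)^K+(1-p)^{e^{-y}}\le1\qquad\text{for all }0<p<1,\ \ 0\le y\le1/K.\tag{2}$$

LEMMA 4.3. *The following are admissible for $\alpha$:*

*(a) $K=\max\{1,(\log e)/\alpha\}$;*

*(b) every integer $K\ge3$ with $(2/K)^{K-1}\le1-2^{-\alpha}$.*

Now fix any clustering $C$, which is used only in the analysis. Let $t$ be live in a set $V\subseteq W$. Draw $w$ uniformly from $V$, let $Z$ be its cluster in $C$, and let $X$ indicate whether $t\in T(w)$. Define

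$$p(V,t)=\Pr[X=1],\qquad d(V,t)=\Pr[t\in T(w)\setminus script(Z)],\qquad I(V,t)=I(X;Z).$$

A split can make progress in two ways. It reveals $I$ bits about $C$, and it removes $d$ data terms per page for which $C$ pays. The next lemma compares this progress with the entropy $h(p)$ of the split.

LEMMA 4.4. *Let $K$ be admissible and $0\le y\le1/K$. Put $u=e^{-y}$ and $\beta=\alpha Ky$. Then, for every $V$ and every $t$ live in $V$,*

$$I+\beta d\ \ge\ (1-u)\,h(p)+(up-Kd)\cdot idf_V(t).\tag{3}$$

## 5. FINDING A GOOD TREE

### 5.1 The Algorithm

The algorithm grows a complete random tree and then prunes it. A *pruning* of a tree is a set of its nodes that partitions $W$. Every pruning of a term tree is a tree clustering. The contribution of a cluster $V$ to $mdl$ is

$$len(V)=c+|V|\log\frac N{|V|}+\alpha\sum_{w\in V}|T(w)\setminus script(V)|.$$

**Algorithm 1** RANDOMTERMSPLITS

```
Input:  a site W
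Output: a tree clustering
GROW(W); return PRUNE(W)

GROW(V):
  if some term is live in V then
    draw a live term t with probability proportional to 1/idf_V(t)
    make V(t) and V \ V(t) the children of V
    call GROW on both children

PRUNE(V):
  if V is a leaf then return {V}
  Q <- union of PRUNE(V') over the two children V' of V
  return whichever of {V} and Q has the smaller total len
```

Since $mdl$ is additive over clusters, PRUNE returns a pruning of minimum $mdl$. GROW uses neither $\alpha$ nor $c$, so one tree can be reused when these parameters are tuned.

### 5.2 The Guarantee

THEOREM 2. *Let $K$ be admissible for $\alpha$. For every site and every clustering $C$ of it, the output $P$ of Algorithm 1 satisfies*

$$\mathbb E\,mdl(P)\le\frac1{1-e^{-1/K}}\Big(1+\frac c{\log N}\Big)mdl(C).$$

PROOF. There are three steps.

**1. Growing in continuous time.** Start from the tree whose only node is $W$. For each current leaf $V$ and each term $t$ live in $V$, split $V$ on $t$ at rate $1/idf_V(t)$. This defines a Markov chain on the finite set of term trees. The term that eventually splits a leaf is chosen with probability proportional to its rate, independently of the other leaves. So the final tree has the same distribution as the tree built by GROW.

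Let $P_x$ be the set of leaves at time $x$. It is a pruning of the final tree. For a function $F$ on clusterings, write $\overline F(x)=\mathbb E\,F(P_x)$. The forward equation of the chain reads

$$\overline F{}'(x)=\mathbb E\sum_{V\in P_x}\ \sum_{t\text{ live in }V}\frac{\text{change in }F\text{ when }V\text{ is split on }t}{idf_V(t)}.\tag{4}$$

**2. Measuring progress.** For a clustering $Q$, define

$$J(Q)=\sum_{V\in Q}\frac{|V|}N\,H(Z\mid w\in V),\qquad A(Q)=\sum_{V\in Q}\frac{|V|}N\sum_{t\text{ live in }V}d(V,t).$$

Both are nonnegative, $J(\{W\})=ent(C)$, and $A(\{W\})\le ar(C)$. The data terms of a page are exactly those of its terms that are live in its cluster, so

$$ar(Q)=\sum_{V\in Q}\frac{|V|}N\sum_{t\text{ live in }V}p(V,t).$$

Splitting $V$ on $t$ has the following effects.

- $ent$ increases by $\frac{|V|}Nh(p)$.
- $J$ decreases by $\frac{|V|}NI$.
- $A$ decreases by at least $\frac{|V|}Nd$. Indeed, $t$ is live in neither child, and any term live in a child is live in $V$.

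Multiply (3) by $|V|/(N\,idf_V(t))$, sum over all $V\in P_x$ and all live $t$, and take expectations. By (4), for any $u$ and $\beta$ as in Lemma 4.4,

$$-\overline J{}'-\beta\,\overline A{}'\ \ge\ (1-u)\,\overline{ent}{}'+u\,\overline{ar}-K\,\overline A.\tag{5}$$

**3. Averaging over the stopping time.** For $0\le x\le\alpha/K$, take $y=1/K-x/\alpha$. Then $\beta(x)=\alpha-Kx$ and $u(x)=e^{x/\alpha-1/K}$, so $\beta'=-K$ and $u=\alpha u'$. Define

$$\Phi=\overline J+\beta\,\overline A+(1-u)\,\overline{ent}.$$

By (5),

$$\Phi'=\overline J{}'+\beta\overline A{}'-K\overline A+(1-u)\overline{ent}{}'-u'\,\overline{ent}\ \le\ -u\,\overline{ar}-u'\,\overline{ent}\ =\ -u'\,\overline{cost}.$$

We have $\Phi(0)\le ent(C)+\alpha\,ar(C)=cost(C)$ and $\Phi(\alpha/K)\ge0$. Integrating gives

$$\int_0^{\alpha/K}u'(x)\ \mathbb E\,cost(P_x)\,dx\ \le\ cost(C).$$

Let $P^*$ be a pruning of the final tree with minimum $cost$. Then $cost(P^*)\le cost(P_x)$ for every $x$. Since $u'$ is positive and integrates to $1-e^{-1/K}$,

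$$\mathbb E\,cost(P^*)\le\frac{cost(C)}{1-e^{-1/K}}.$$

Finally, $mdl(P)\le mdl(P^*)$. Apply Lemma 4.1(a) to $P^*$ and use $c+N\,cost(C)\le mdl(C)$. □

With Lemma 4.3(a), the factor $1/(1-e^{-1/K})$ equals $e/(e-1)$ for $\alpha\ge\log e$, and $1/(1-2^{-\alpha})$ otherwise. The condition in Lemma 4.3(b) says that $(K-1)\log(K/2)\ge\log\frac1{1-2^{-\alpha}}$. As $\alpha\to0$, the least such $K$ is $(1+o(1))\log(1/\alpha)/\log\log(1/\alpha)$, and $1/(1-e^{-1/K})\le K+1$. Some outcome of the algorithm is at least as good as the expectation, so all the upper bounds of Theorem 1 follow.

### 5.3 Running Time

The tree can have depth $N-1$, so we cannot afford one pass over the data per level. We instead process only the smaller side of each split, following Hopcroft [11]. We assume that terms are numbered within $1,\dots,L$, and that real arithmetic, rounding, logarithms, exponentials and uniform random draws take unit time.

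THEOREM 3. *Algorithm 1 can be implemented in expected time $O(L\log N)$.*

PROOF. For each node $V$ awaiting a split, store its pages and their incidences with terms in cross-linked lists. Keep the terms in an array sorted by the count $|V(t)|$, with a table giving the start of the block for each count, as in [1]. Decreasing a count by one takes one swap and one table update. By counting sort, the structure can be built in time $O(\sum_{w\in V}(1+|T(w)|))$.

*Drawing a term.* Let $n=|V|$. For $1\le j<n$, we have $1/n\le\log(n/j)\le\log n$. Hence the counts of live terms fall into $O(\log n)$ intervals, on each of which the weight $1/\log(n/j)$ varies by a factor of at most 2. Each interval corresponds to a contiguous part of the array.

Choose an interval with probability proportional to its number of terms times its largest possible weight, and choose a uniform term in it. Accept with probability equal to the weight of the term divided by that largest weight, and otherwise repeat. Each trial succeeds with probability at least $1/2$. There are at most $N-1$ splits, so all draws take expected time $O(N\log N)$.

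*Listing the smaller side.* If $|V(t)|\le n/2$, read off the list of $t$. Otherwise mark $V(t)$ and scan $V$. Either way the time is $O(|V(t)|)$, which we charge to the pairs $(w,t)$ with $w\in V(t)$. No pair is charged twice, because $t$ is never live below this split. The total is $O(L)$.

*Splitting.* Delete the pages of the smaller side from the structure, which then represents the larger side. Build a new structure for the smaller side. This takes time $O(1+|T(w)|)$ for each page moved. A page is on the smaller side at most $\log N$ times, so the total is $O(L\log N)$.

*Pruning.* The size of $script(V)$ is the size of the block with count $|V|$. Maintaining $\sum_{w\in V}|T(w)|$ as well, we obtain $len(V)$ in constant time when $V$ is created. Pruning then takes time $O(N)$. □

## 6. LOWER BOUNDS

The following bounds hold for every term tree, however it is computed. By Lemma 4.1(b), they complete the proof of Theorem 1.

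THEOREM 4. *For all $\alpha>0$ and $0<\varepsilon<1$, there is a site with a clustering $C$ such that every tree clustering $P$ satisfies*

$$cost(P)\ge\Big(\frac e{e-1}-\varepsilon\Big)cost(C)>0.$$

*The pages are urls of equal length, with repetitions, and the terms are (position, token) pairs.*

The site is a mixture of classes of urls. One class contains all possible urls and should be left as a single cluster. Each of the others consists of copies of a shorter random list of urls and should be split completely. A tree cannot tell such a list from the set of all urls until it has spent almost enough bits to name a member of the list.

THEOREM 5. *As $\alpha\to0$, there are sites with clusterings $C$ such that every tree clustering $P$ satisfies*

$$cost(P)\ge(1-o(1))\frac{\log(1/\alpha)}{\log\log(1/\alpha)}\,cost(C)>0.$$

Here every split is forced to separate a single page from the rest. Both constructions are given in Appendix B.

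## 7. RELATED WORK

The objective and the use of recursive term splits are due to Blanco, Dalvi and Machanavajjhala [2]. Their problem is related to minimum entropy set cover [10], for which the greedy algorithm is within $\log e$ bits of the optimum and any smaller additive constant is NP-hard to achieve [4]. That algorithm works on an explicit list of sets, whereas a site can have exponentially many possible scripts. It also does not produce a term tree.

Problem 1 is modelled on the *price of explainability* of Dasgupta, Frost, Moshkovitz and Rashtchian [6], who compare $k$-medians and $k$-means clusterings with threshold trees that have $k$ leaves. Random cuts were introduced for that problem in [7, 8, 13]. Gupta, Pittu, Svensson and Yuan [9] showed that the price for $k$-medians is $(1+o(1))\ln k$, and one of their proofs uses exponential clocks. Makarychev and Shan [14] allow additional leaves. These algorithms draw cuts that separate given reference centers. Algorithm 1 has no reference clustering, and its rates are recomputed from the term counts at each node.

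Several of our tools come from elsewhere. Growing a partition by exponential clocks is the idea behind the Mondrian process [16]. Optimal pruning goes back to Breiman et al. [3] and, with entropy costs, to Chou, Lookabaugh and Gray [5]. Charging random conditioning steps against a budget of entropy is familiar from correlation rounding [15]. The exponential weights in the proof of Theorem 2 and the geometric weights in the proof of Theorem 4 are those of randomized ski rental [12]. What we add is the rate $1/idf$, inequality (3), and the sites showing that the resulting bounds are tight.

## 8. CONCLUSIONS

When a data term costs at least $\log e$ bits and the script cost is fixed, recursive term splitting loses a factor of exactly $e/(e-1)$ on the worst large sites. A pruned random tree attains this factor in expectation, in near-linear expected time. The same algorithm is asymptotically optimal among trees as $\alpha\to0$. We have not determined the exact price for a fixed $\alpha<\log e$. Our results concern description length, and we have not measured extraction accuracy on real sites.

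## 9. REFERENCES

[1] V. Batagelj and M. Zaveršnik. An $O(m)$ algorithm for cores decomposition of networks. arXiv:cs/0310049, 2003.

[2] L. Blanco, N. Dalvi, and A. Machanavajjhala. Highly efficient algorithms for structural clustering of large websites. In *WWW*, 2011.

[3] L. Breiman, J. Friedman, R. Olshen, and C. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

[4] J. Cardinal, S. Fiorini, and G. Joret. Tight results on minimum entropy set cover. *Algorithmica*, 51(1):49–60, 2008.

[5] P. A. Chou, T. Lookabaugh, and R. M. Gray. Optimal pruning with applications to tree-structured source coding and modeling. *IEEE Trans. Inf. Theory*, 35(2), 1989.

[6] S. Dasgupta, N. Frost, M. Moshkovitz, and C. Rashtchian. Explainable $k$-means and $k$-medians clustering. In *ICML*, 2020.

[7] H. Esfandiari, V. Mirrokni, and S. Narayanan. Almost tight approximation algorithms for explainable clustering. In *SODA*, 2022.

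[8] B. Gamlath, X. Jia, A. Polak, and O. Svensson. Nearly-tight and oblivious algorithms for explainable clustering. In *NeurIPS*, 2021.

[9] A. Gupta, M. R. Pittu, O. Svensson, and R. Yuan. The price of explainability for clustering. In *FOCS*, 2023. arXiv:2304.09743.

[10] E. Halperin and R. M. Karp. The minimum-entropy set cover problem. *Theoretical Computer Science*, 348, 2005.

[11] J. Hopcroft. An $n\log n$ algorithm for minimizing states in a finite automaton. In *Theory of Machines and Computations*, 1971.

[12] A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 11(6), 1994.

[13] K. Makarychev and L. Shan. Near-optimal algorithms for explainable $k$-medians and $k$-means. In *ICML*, 2021.

[14] K. Makarychev and L. Shan. Explainable $k$-means: don't be greedy, plant bigger trees! In *STOC*, 2022.

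[15] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

[16] D. M. Roy and Y. W. Teh. The Mondrian process. In *NIPS*, 2008.

# APPENDIX

## A. PROOFS OF LEMMAS

PROOF OF LEMMA 4.1. (a) Let $k=|P|$. The function $\sum_in_i\log(N/n_i)$ is concave on the simplex $\{n_i\ge1,\ \sum_in_i=N\}$, so it is minimized at a vertex. At a vertex, $k-1$ of the $n_i$ equal 1. Hence $(k-1)\log N\le N\,ent(P)\le N\,cost(P)$. Substitute this bound on $k$ into (1).

(b) Replace every page by $m$ copies. A term tree never separates copies, so the tree clusterings and their values of $cost$ are unchanged. The ratio in Problem 1 is then at least

$$\frac{r\,mN\,cost(C)}{c|C|+mN\,cost(C)},$$

which tends to $r$ as $m\to\infty$. □

PROOF OF LEMMA 4.2. Let $W=\{1,\dots,N\}$, and let $T(w)$ consist of the $N-1$ two-element subsets of $W$ that contain $w$. A cluster of two pages has one script term, and a larger cluster has none.

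A two-way candidate of [2] splits off a pair. A multiway candidate repeatedly takes a term that covers the most uncovered pages, so, as $N$ is even, it splits off disjoint pairs. Every candidate therefore consists of pairs and at most one larger cluster.

Compared with $\{W\}$, a page in a pair saves $\alpha$ bits and pays $\log(N/2)>\alpha$ bits. No other page saves anything. So the algorithm returns $\{W\}$, whose description length is at least $\alpha N(N-1)$. The clustering into singletons has description length $N(c+\log N)$. □

PROOF OF LEMMA 4.3. (a) Put $u=e^{-y}\in(0,1]$. Since $\alpha K\ge\log e$ and $K\ge1$, the first term of (2) is at most $up$. By Bernoulli's inequality, the second is at most $1-up$.

(b) Put $q=1-p$. Since $e^{-y}\ge1-y$, it suffices to show that

$$2^{-\alpha Ky}p^K+q^{1-y}\le1\qquad(0\le y\le1/K).$$

The left side is convex in $y$ and equals $p^K+q\le1$ at $y=0$. It remains to check the endpoint $y=1/K$:

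$$2^{-\alpha}p^K+q^{1-1/K}\le1.\tag{6}$$

Let $q_0=(2/K)^K$. If $q\le q_0$, then $q^{1-1/K}\le(2/K)^{K-1}\le1-2^{-\alpha}$, and (6) follows.

Suppose $q>q_0$. The concave function $Kq^{1/K}-1-(K-1)q$ vanishes at $q=1$. At $q_0$ it equals $1-(K-1)(2/K)^K$, which is positive for every integer $K\ge3$. It is therefore nonnegative on $[q_0,1]$, which gives

$$q^{1-1/K}\le\frac{Kq}{1+(K-1)q}.$$

Also $(1-q)^{-(K-1)}\ge1+(K-1)q$, so

$$p^K\le\frac{1-q}{1+(K-1)q}.$$

The two right-hand sides sum to 1, which proves (6). □

PROOF OF LEMMA 4.4. Put $v=2^{-\beta}p^K\in(0,1)$. Given $Z$, predict that $X=1$ with probability 1 if $t\in script(Z)$, and with probability $v$ otherwise. By Gibbs' inequality, $H(X\mid Z)$ is at most the expected logarithmic loss of this prediction.

Pages with $t\in script(Z)$ contain $t$ and incur no loss. Among the remaining pages, those with $X=1$ have total probability $d$, and those with $X=0$ have total probability $1-p$. By (2), $1-v\ge(1-p)^u$. Therefore

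$$\begin{aligned}H(X\mid Z)&\le d\log\frac1v+(1-p)\log\frac1{1-v}\\&\le\beta d+Kd\log\frac1p+u(1-p)\log\frac1{1-p}\\&=\beta d+u\,h(p)+(Kd-up)\log\frac1p.\end{aligned}$$

Now use $I=h(p)-H(X\mid Z)$ and $idf_V(t)=\log(1/p)$. □

## B. SITES ON WHICH EVERY TREE LOSES

### B.1 Proof of Theorem 4

Fix $\alpha>0$ and an integer $b\ge2$. Let $n\ge\max(3,2^\alpha)$ be an integer, which will tend to infinity. A url is a string $w\in\Omega=\{1,\dots,n\}^n$, with terms $(j,w_j)$ for $1\le j\le n$. Let $U$ be the uniform distribution on $\Omega$.

A *box* is a nonempty product $B=B_1\times\dots\times B_n\subseteq\Omega$. There are at most $2^{n^2}$ boxes. Write $\ell(B)=\log(1/U(B))$.

LEMMA B.1. *For every $0<\tau\le1$, there is a list of at most $2n^5/\tau$ urls whose empirical distribution $\mu$ satisfies*

$$|\mu(B)-U(B)|\le\tfrac1n\max\{U(B),\tau\}\qquad\text{for every box }B.$$

PROOF. Draw $m=\lceil n^5/\tau\rceil$ urls independently from $U$. For a box $B$, put $M=m\max\{U(B),\tau\}\ge n^5$. The number of draws in $B$ is binomial with variance at most $M$. By Bernstein's inequality, it deviates from its mean by more than $M/n$ with probability at most $2e^{-M/(3n^2)}\le2e^{-n^3/3}$. A union bound finishes the proof, since $2^{n^2+1}e^{-n^3/3}<1$ for $n\ge3$. □

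**The site.** Put $D=\alpha n$, $\Delta=D/b$ and $\theta=1-1/b$. The site has classes $i\in\{1,\dots,b,\infty\}$.

- For $i\le b$, class $i$ has weight $\omega_i=\theta^{i-1}/b$. Its distribution $\mu_i$ is given by Lemma B.1 with $\tau=2^{-i\Delta}$.
- Class $\infty$ has weight $\omega_\infty=\theta^b$ and distribution $\mu_\infty=U$.

The weights sum to 1, and all weights and probabilities are rational. By repeating urls, we obtain a site in which class $i$ makes up a fraction $\omega_i$ of the pages and has distribution $\mu_i$. For integers $0\le j\le b$, summing geometric series gives

$$\sum_{i>j}\omega_i=\theta^j,\qquad\sum_i\omega_i\min(i,j)\,\Delta=(1-\theta^j)D.\tag{7}$$

LEMMA B.2. *The site has a clustering $C$ with $0<cost(C)\le(1-\theta^b)D+O(\log n)$.*

PROOF. Make class $\infty$ one cluster. Within each other class, group equal urls. Naming the class takes at most $\log(b+1)$ bits on average. In class $i\le b$, naming the cluster takes at most $i\Delta+\log(2n^5)$ further bits on average, and the arity is 0. In class $\infty$, the data terms cost $D=b\Delta$ per page. Apply (7) with $j=b$. The cost is positive because there is more than one cluster. □

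LEMMA B.3. *Every tree clustering $P$ of the site has $cost(P)\ge D-1-\alpha D/\log n-D/n$.*

PROOF. Every url of $\Omega$ occurs in the site. Hence $P$ corresponds to a partition of $\Omega$ into boxes, and the script terms of a box $B$ correspond to its factors of size one. There are at most $\ell(B)/\log n$ such factors. So the common arity $a(B)$ of the pages in $B$ satisfies

$$\alpha\,a(B)\ge D-\alpha\,\ell(B)/\log n.\tag{8}$$

By concavity of entropy,

$$cost(P)\ge\sum_i\omega_i\sum_{B\in P}\mu_i(B)\,g_i(B),\qquad g_i(B)=\log\frac1{\mu_i(B)}+\alpha\,a(B),\tag{9}$$

where boxes with $\mu_i(B)=0$ contribute nothing. Define

$$f_i(\ell)=\begin{cases}\ell+D&\text{if }\ell<i\Delta,\\ i\Delta&\text{if }\ell\ge i\Delta\end{cases}\quad(i\le b),\qquad f_\infty(\ell)=\min(\ell,D)+D.$$

We bound (9) in three steps.

*First, $g_i(B)\ge f_i(\ell(B))-1-\alpha D/\log n$.* For $i\le b$, Lemma B.1 gives $\mu_i(B)\le2\max\{U(B),2^{-i\Delta}\}$, and so

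$$\log(1/\mu_i(B))\ge\min\{\ell(B),i\Delta\}-1.$$

This suffices when $\ell(B)\ge i\Delta$. When $\ell(B)<i\Delta\le D$, add (8). For $i=\infty$, (8) gives $g_\infty(B)\ge D+(1-\alpha/\log n)\,\ell(B)$. Since $\alpha\le\log n$, we may replace $\ell(B)$ by $\min(\ell(B),D)$, and the claim follows.

*Second, $\sum_B\mu_i(B)f_i(\ell(B))\ge\sum_BU(B)f_i(\ell(B))-D/n$.* This is trivial for $i=\infty$. For $i\le b$, we may subtract the constant $i\Delta$ from $f_i$, since $\mu_i$ and $U$ both have total mass 1. The resulting function vanishes on boxes with $\ell(B)\ge i\Delta$. On the other boxes it lies in $[0,D]$, and there Lemma B.1 gives $\mu_i(B)\ge(1-1/n)U(B)$.

*Third, $\sum_i\omega_if_i(\ell)\ge D$ for every $\ell\ge0$.* Let $j=\min(b,\lfloor\ell/\Delta\rfloor)$. Then $f_i(\ell)=i\Delta$ for $i\le j$, and $f_i(\ell)\ge j\Delta+D$ for $i>j$. By (7), the sum is at least $(1-\theta^j)D+\theta^jD=D$.

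Substituting the three bounds into (9) proves the lemma. □

As $n\to\infty$, Lemmas B.2 and B.3 give $cost(P)/cost(C)\ge(1-o(1))/(1-\theta^b)$ for every tree clustering $P$. Since $\theta^b\to1/e$ as $b\to\infty$, choosing first $b$ and then $n$ large proves Theorem 4. □

### B.2 Proof of Theorem 5

Let $\Lambda=\log(1/\alpha)$, $k=\lceil\Lambda\log\Lambda\rceil$, $m=\lceil1/\alpha\rceil$ and $N=km$. Take $W=\{1,\dots,N\}$ and $T(w)=W\setminus\{w\}$. A cluster $V$ has script $W\setminus V$, so each of its pages has arity $|V|-1$. A clustering $C$ into $k$ clusters of size $m$ has

$$0<cost(C)=\log k+\alpha(m-1)\le\log k+1=(1+o(1))\log\Lambda.$$

Every term is missing from exactly one page, so every split separates one page from the rest. A tree clustering $P$ therefore consists of singletons and one further cluster, of size $\phi N$ say. Hence

$$cost(P)\ge(1-\phi)\log N+\alpha\phi(\phi N-1)\ge\log N-\frac{(\log N)^2}{4\alpha N}-\alpha.$$

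The last step uses $\phi\le1$ and minimizes a quadratic in $\phi$. We have $\log N=(1+o(1))\Lambda$ and $\alpha N\ge\Lambda\log\Lambda$, so $cost(P)\ge(1-o(1))\Lambda$. □
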